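\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Torus}{\mathbb{T}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\init}{in}

\begin{document}

\title{On the Identifiability of Rational Systems\\ from the Norms of Toeplitz Sections}
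\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The power method for estimating the $\Hinf$-norm of a stable SISO LTI system $G$ returns the norm of the $n\times n$ section $T_n$ of its Toeplitz operator. Earlier work asks how quickly $\norm{T_n}$ approaches $\norm{G}_\infty$. We ask what else the sequence $\norm{T_n}$ reveals. Within the class of stable rational systems that have real coefficients and are not all-pass, we prove that it determines the magnitude response up to a rotation of the unit circle. If the magnitude response has no rotational symmetry, the sequence determines the whole transfer function, phase included, up to $\pm G(\pm z)$. These statements tolerate inexact data: when two such systems of order at most $d$ violate the conclusion, their section norms differ by at least $n^{-C_d}$ for all $n$ outside a set of density zero. This separation of phases fails for every magnitude response with a rotational symmetry, and the exponent $C_d$ must grow at least linearly in $d$. Rationality is essential, since every positive, bounded, strictly increasing sequence is produced by a continuum of systems in $\Hinf$.
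\end{abstract}

\section{Introduction}

The $\Hinf$-norm of a stable linear time-invariant (LTI) system $G$ is its largest energy gain, and robust control designs rely on knowing it. An experiment that lasts $n$ timesteps can only exhibit the finite-horizon gain $\norm{T_n(G)}$, where $T_n(G)$ is the lower triangular Toeplitz matrix formed from the first $n$ impulse response coefficients. Wahlberg et al.~\cite{wahlberg} showed how to measure this gain without fitting a model, by repeatedly feeding the time-reversed output back into the plant.

Tu, Boczar and Recht~\cite{tbr} bounded the error $\norm{G}_\infty-\norm{T_n(G)}$ in system-theoretic terms. They also compared the cost of gain estimation with the cost of identifying $G$. This comparison suggests a more basic question. Suppose that the gain is measured at many horizons and the signals are discarded, so that all we keep is the \emph{gain curve}
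\begin{align*}
  n\longmapsto\norm{T_n(G)}\:.
\end{align*}
Have we identified the system?

There are reasons to expect not. The limit of the curve ignores the phase of $G$, and long optimal inputs concentrate near the peak frequencies. Moreover, a gain carries no sign, and we will see that each strict increase of the curve leaves two choices for the next impulse response coefficient.

This paper shows that finite order removes almost all of this ambiguity. Among stable rational systems with real coefficients, the gain curve of a system that is not all-pass determines its magnitude response up to rotation. If the magnitude response has no rotational symmetry, the curve determines $G$ up to $\pm G(\pm z)$. It is enough to know the curve on a set of horizons of positive upper density, with errors below a power of $1/n$ that depends only on the orders. We assume nothing about the number or flatness of the peaks, and we allow delays and all-pass factors.

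We then examine the hypotheses. A rotational symmetry lets different systems share their gains on at least half of all horizons. Without rationality there is no identifiability: the gain curve of the two-tap filter studied in~\cite{tbr} belongs to a continuum of real systems, of which exactly four are rational.

\section{Related Work}

The time-reversal iteration is due to Wahlberg et al.~\cite{wahlberg} and was analyzed by Rojas et al.~\cite{rojas}. B\"ottcher and Grudsky~\cite{bg} related the convergence rate of $\norm{T_n(G)}$ to the flatness of the peak of $\abs{G}$, and Tu et al.~\cite{tbr} made the constants explicit. Koch et al.~\cite{koch} use finite sections to infer other input/output properties from data. For finite impulse response filters, Tu et al.~\cite{tbr2} proved that non-adaptive norm estimation needs as many noisy samples as identification in the worst case. These works do not ask whether the gains themselves determine the system, and we know of no earlier treatment of that question.

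The closest results come from the inverse spectral theory of Hankel operators, because reversing the rows of $T_n(G)$ gives a symmetric Hankel matrix. Megretskii, Peller and Treil~\cite{mpt} characterized the possible spectra of self-adjoint Hankel operators. G\'erard and Grellier~\cite{gg} showed that, under strict interlacing, a compact self-adjoint Hankel operator is determined by its eigenvalues together with those of its shift. In our setting, their data are all the signed eigenvalues at two consecutive horizons. Our data are one unsigned eigenvalue per horizon. By the Carath\'eodory--Fej\'er theorem~\cite{cf,schur}, this number is also the least $\Hinf$-norm compatible with the first $n$ coefficients.

Our proof borrows from two further areas. Exact formulas for Toeplitz determinants with rational symbols are due to Day~\cite{day}; see Basor and Morrison~\cite{bm} for Toeplitz plus Hankel matrices. The identity in our appendix is of the type found by Geronimo and Case~\cite{gc} and by Borodin and Okounkov~\cite{bo}, and its proof adapts the complementary minor argument used by Basor and Ehrhardt~\cite{be}. We compare two systems by means of Ax's transcendence theorem~\cite{ax} and o-minimal geometry~\cite{vdm,miller}. Combining o-minimality with functional transcendence is familiar from Diophantine geometry, following Pila and Zannier~\cite{pz}.

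\section{Notation}

We write $\D$ for the open unit disc, $\Torus$ for the unit circle and $\ii$ for the imaginary unit. Integrals and $L^2$ norms on $\Torus$ use normalized arc length. For a function $a$ on $\Torus$ with Fourier coefficients $a_k$, put $T_n(a)=(a_{j-k})_{j,k=0}^{n-1}$ and $\widetilde a(z)=a(1/z)$. Vectors in $\C^n$ are identified with polynomials of degree less than $n$. The matrix $J_n$ reverses the order of the coordinates.

A property holds for \emph{almost all} $n$ if the exceptions have natural density zero. A sequence is \emph{exponentially small} if it is $O(\rho^n)$ for some $\rho<1$. Constants may depend on the systems at hand unless we say otherwise.

\section{Results}

We let $z$ denote the unit delay, so a causal system is written $G(z)=\sum_{k\ge0}g_kz^k$. Let $\Rat_d$ be the set of rational functions with real coefficients, degree at most $d$, and no poles in $\overline{\D}$. These are the stable SISO systems of order at most $d$. For $G\in\Rat_d$, define
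\begin{align*}
  \sigma_n(G)=\norm{T_n(G)}\:,\qquad R_G(z)=G(z)G(1/z)\:.
\end{align*}
Thus $R_G=\abs{G}^2$ on $\Torus$. We call $G$ \emph{all-pass} if $R_G$ is constant. A \emph{peak} of $G$ is a point $\zeta\in\Torus$ with $\abs{G(\zeta)}=\norm{G}_\infty$.

We call $G$ \emph{aperiodic} if its magnitude response has no rotational symmetry, that is, if $R_G(\beta z)\equiv R_G(z)$ with $\beta\in\Torus$ forces $\beta=1$. Equivalently,
\begin{align*}
  \gcd\Big\{l\ge1:\ \sum_{k\ge0}g_kg_{k+l}\neq0\Big\}=1\:.
\end{align*}
For example, it suffices that the autocorrelation at lag one is nonzero.

The four systems $\pm G(\pm z)$ always have the same gain curve, since their sections differ by diagonal sign matrices. Our main result is a converse.

\begin{thm}\label{thm:main}
\textbf{(Main Result.)} For each $d\ge1$ there is a constant $C_d$ with the following property. Let $G,F\in\Rat_d$, where $G$ is not all-pass. Then either
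\begin{align}
  \abs{\sigma_n(G)-\sigma_n(F)}\ge n^{-C_d}\quad\text{for almost all }n\:,\label{eq:sep}
\end{align}
or both of the following statements hold.
\begin{enumerate}[(a)]
  \item There is a root of unity $\beta$ such that $\abs{F(z)}=\abs{G(\beta z)}$ for all $z\in\Torus$.
  \item If $G$ is aperiodic, then $F$ is one of the four systems $\pm G(\pm z)$.
\end{enumerate}
If all peaks of $G$ and $F$ are roots of unity, the same is true with ``almost all $n$'' replaced by ``all sufficiently large $n$''.
\end{thm}

For an illustration, take an aperiodic $G$ whose only peak is at zero frequency, and multiply it by a nonconstant real Blaschke product. The magnitude response does not change, yet by Theorem~\ref{thm:main} the gain changes by at least an inverse polynomial at every large horizon. The constant $C_d$ depends only on $d$, but our proof does not make it explicit. The exceptional horizons depend on $G$ and $F$.

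When the entire curve is known, minimum phase can replace aperiodicity.

\begin{cor}\label{cor:exact}
Let $G$ and $F$ be stable real rational systems, of any orders, with the same gain curve. If $G$ is aperiodic, then $F(z)=\pm G(\pm z)$. If $G$ is nonconstant and has no zeros in $\D$, then $F(z)=\pm G(\beta z)$ for a root of unity $\beta$.
\end{cor}
\begin{proof}
The first claim is part (b). In the second case $G$ is not all-pass, and part (a) gives $F(z)=B(z)G(\beta z)$ with $B$ a finite Blaschke product. Since $\abs{F(0)}=\sigma_1(F)=\sigma_1(G)=\abs{G(0)}\ne0$, we have $B(0)=\pm1$. Hence $B$ is constant.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We will show that $\sigma_n(G)$ nearly solves an explicit equation, which is a polynomial in certain $n$-th powers. If two gain curves are close too often, the two polynomials must share a factor. One edge of the Newton polytope of that factor then reveals the system: its direction gives the magnitude, and its coefficients give the phase.

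Fix $G\in\Rat_d$ that is not all-pass. Write $M=\norm{G}_\infty$, $R=R_G$, $\sigma_n=\sigma_n(G)$ and
\begin{align*}
  \Lambda_n=\Lambda_n(G)=\norm{T_n(R)}=\max\Big\{\int_\Torus R\abs{u}^2:\ \deg u<n,\ \norm{u}_2=1\Big\}\:.
\end{align*}
The sequence $\Lambda_n$ is nondecreasing and depends only on the magnitude response. We first compare it with $\sigma_n^2$.

\begin{lem}\label{lem:sandwich}
For each $\alpha\in(0,1)$ there is $c>0$ such that, for all large $n$,
\begin{align*}
  \Lambda_{\lfloor\alpha n\rfloor}+cn^{-4d}\le\sigma_n^2\le\Lambda_n\le M^2-cn^{-2d}\:.
\end{align*}
\end{lem}
\begin{proof}
The middle inequality holds because truncating the output cannot increase its norm.

Since $R$ is nonconstant of degree at most $2d$, at each $\theta$ one of the first $2d$ derivatives of $R(e^{\ii\theta})$ is nonzero. On an interval where a real function has $k$-th derivative bounded away from zero, the set where it is within $\varepsilon$ of a given value has length $O(\varepsilon^{1/k})$. By compactness, $\{z\in\Torus:\abs{R(z)-y}\le\varepsilon\}$ therefore has measure $O(\varepsilon^{1/(2d)})$, uniformly in $y\in\R$. Choose $\varepsilon=c_0n^{-2d}$ so that this measure is at most $1/(2n)$. A unit vector $u$ of degree less than $n$ satisfies $\abs{u}^2\le n$ on $\Torus$, so at least half of its energy lies outside this set. Hence, for all $y\in\R$,
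\begin{align}
  \int\abs{R-y}\abs{u}^2\ge\varepsilon/2\:,\qquad\int(R-y)^2\abs{u}^2\ge\varepsilon^2/2\:.\label{eq:spread}
\end{align}
Taking $y=M^2$ proves the last inequality.

For the first inequality, let $u$ attain $\Lambda=\Lambda_{\lfloor\alpha n\rfloor}$. Then $\norm{Gu}_2^2=\Lambda$, and \eqref{eq:spread} gives
\begin{align*}
  \norm{G^2u}_2^2=\Lambda^2+\int(R-\Lambda)^2\abs{u}^2\ge\Lambda^2+\varepsilon^2/2\:.
\end{align*}
By causality, $T_n(G)$ maps the first $n$ coefficients of $Gu$ to the first $n$ coefficients of $G^2u$. The remaining coefficients of $G^2u$ have exponentially small energy, because $\deg u<\alpha n$ and $G^2$ is stable. Thus $\sigma_n^2\ge\Lambda+\varepsilon^2/(4M^2)$ for large $n$.
\end{proof}

Next, we record the rate of B\"ottcher and Grudsky~\cite{bg} in the form that we need. The test polynomials are theirs.

\begin{lem}\label{lem:rate}
Let $\zeta$ be a peak, and suppose $M^2-R(\zeta e^{\ii\theta})\sim h\theta^{2k}$ as $\theta\to0$, with $h>0$. Then
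\begin{align*}
  \limsup_{n\to\infty}\,n^{2k}(M^2-\sigma_n^2)\le\gamma_kh\:,
\end{align*}
where $\gamma_k$ depends only on $k$.
\end{lem}
\begin{proof}
Put $N=\lfloor n/(2k+2)\rfloor$ and $u(z)=\big(\sum_{l=0}^{N-1}(z/\zeta)^l\big)^{k+1}$, so that $\deg u<\lfloor n/2\rfloor$. Substitute $z=\zeta e^{2\ii x/N}$, where $\abs{x}\le\pi N/2$. Then $N^{-2k-2}\abs{u}^2$ tends to $(\sin x/x)^{2k+2}$ and is at most $\min(1,\pi/(2\abs{x}))^{2k+2}$. Also, $N^{2k}(M^2-R)$ tends to $h(2x)^{2k}$ and is uniformly $O(x^{2k})$. By dominated convergence,
\begin{align*}
  N^{2k}\,\frac{\int(M^2-R)\abs{u}^2}{\int\abs{u}^2}\longrightarrow h\,\frac{\int_\R(2x)^{2k}(\sin x/x)^{2k+2}\,dx}{\int_\R(\sin x/x)^{2k+2}\,dx}\:.
\end{align*}
The claim follows, since $\sigma_n^2\ge\Lambda_{\lfloor n/2\rfloor}$ for large $n$ by Lemma~\ref{lem:sandwich}.
\end{proof}

\paragraph{An equation for the gain.}
Since $R=\widetilde R$ has no poles on $\Torus$, its degree is an even number $2s$, and it has $s$ poles $p_1,\dots,p_s$ in $\D$, counted with multiplicity. For small $\delta>0$, consider the equation $R(z)=\lambda^2$ with $\lambda$ in the punctured half-disc
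\begin{align*}
  U=\{\lambda:\ 0<\abs{\lambda-M}<\delta,\ \operatorname{Im}\lambda\ge0\}\:.
\end{align*}
It has $2s$ distinct, finite, nonzero roots, which are analytic in $\lambda$. They belong to the field $\K$ of convergent Puiseux series in $\lambda-M$ that are algebraic over $\C(\lambda)$. We shrink $\delta$ as needed so that the finitely many nonzero elements of $\K$ that we use have no zeros or poles in $U$.

No root lies on $\Torus$ unless $\lambda\in(M-\delta,M)$. So we can list the roots as $\xi_1^{\pm1},\dots,\xi_s^{\pm1}$, where $\abs{\xi_j}<1$ off this interval and $\abs{\xi_j}\le1$ on it. Each $\xi_j$ is nonconstant and has a limit $\zeta_j$ as $\lambda\to M$. Order the roots so that $\abs{\zeta_j}=1$ exactly when $j\le m$. Then $m\ge1$, and $\zeta_1,\dots,\zeta_m$ are peaks, possibly repeated. Define nonzero elements of $\K$ by
\begin{align}
  w_j=\frac{G(1/\xi_j)}{\lambda}\prod_{l=1}^s\frac{\xi_j-p_l}{1-p_l\xi_j}\prod_{\substack{l=1\\l\ne j}}^s\frac{1-\xi_j\xi_l}{\xi_j-\xi_l}\:,\qquad
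  \eta_{jl}=\Big(\frac{\xi_j-\xi_l}{1-\xi_j\xi_l}\Big)^2\quad(j\ne l)\:.\label{eq:weights}
\end{align}
Everything here depends only on $R$, except for the factor $G(1/\xi_j)$. Finally, for $Y=(Y_1,\dots,Y_m)$, put
\begin{align*}
  \Theta(Y)=\sum_{A\subseteq\{1,\dots,m\}}\ \prod_{\substack{j,l\in A\\j<l}}\eta_{jl}\prod_{j\in A}Y_j\:,\qquad\Psi(Y)=\Theta(Y)\,\Theta(-Y)\:.
\end{align*}

\begin{lem}\label{lem:secular}
The value of $\Psi(w_1\xi_1^n,\dots,w_m\xi_m^n)$ at $\lambda=\sigma_n$ is exponentially small.
\end{lem}
\begin{proof}
This follows from an exact formula for the characteristic polynomial of the time-reversed matrix $J_nT_n(G)$. The details are in the appendix.
\end{proof}

For $j\le m$, write $\xi_j=\zeta_je^{\ell_j}$, where $\ell_j(\lambda)\to0$ as $\lambda\to M$. If $h$ and $k$ describe the peak $\zeta_j$ as in Lemma~\ref{lem:rate}, then $k\le d$, and the equation $R(\xi_j)=\lambda^2$ gives
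\begin{align}
  \abs{M^2-\lambda^2}\sim h\abs{\ell_j(\lambda)}^{2k}\quad\text{as }\lambda\to M\:.\label{eq:local}
\end{align}
Put $D=1+\max_{k\le d}\gamma_k^{1/(2k)}$, which depends only on $d$. For real $\nu>1/\delta$, define the compact set
\begin{align*}
  \mathcal I(\nu)=\big\{\lambda\in\R:\ \nu^{-2d-1}\le M-\lambda\le\nu^{-1},\ \ \nu\abs{\ell_j(\lambda)}\le D\text{ for }j\le m\big\}\:.
\end{align*}
By \eqref{eq:local}, it contains $M-\nu^{-2d-1}$ for large $\nu$. By \eqref{eq:local} and Lemmas~\ref{lem:sandwich} and~\ref{lem:rate},
\begin{align}
  \sigma_n\in\mathcal I(n)\quad\text{for all large }n\:.\label{eq:window}
\end{align}

\paragraph{Comparing two systems.}
Let $F\in\Rat_d$ be a second system that is not all-pass, with $\norm{F}_\infty=M$. We mark its data with primes. Let $\Gamma$ be the additive group generated by the functions $\ell_1,\dots,\ell_m,\ell'_1,\dots,\ell'_{m'}$. It is free abelian, and we fix a basis $y_1,\dots,y_r$. Each $e^{y_j}$ lies in $\K$. Since each $y_j$ tends to zero at $M$, no nontrivial rational combination of the $y_j$ is constant.

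The group ring $\K[\Gamma]$ consists of the finite sums $P=\sum_{\ell\in\Gamma}c_\ell X^\ell$ with $c_\ell\in\K$. It is a ring of Laurent polynomials in $r$ variables, and its units are the nonzero monomials. We evaluate its elements by
\begin{align*}
  P(\lambda,\nu)=\sum_\ell c_\ell(\lambda)e^{\nu\ell(\lambda)}\:.
\end{align*}
Let $\Omega\subseteq\Torus^m\times\Torus^{m'}$ be the closed subgroup generated by $(\boldsymbol\zeta,\boldsymbol\zeta')=(\zeta_1,\dots,\zeta_m,\zeta'_1,\dots,\zeta'_{m'})$. For $(\omega,\omega')\in\Omega$, define
\begin{align*}
  P_\omega=\Psi\big((w_j\omega_jX^{\ell_j})_{j\le m}\big)\:,\qquad P'_{\omega'}=\Psi'\big((w'_j\omega'_jX^{\ell'_j})_{j\le m'}\big)\:.
\end{align*}
Lemma~\ref{lem:secular} says that $P_{\boldsymbol\zeta^n}(\sigma_n,n)$ and $P'_{\boldsymbol\zeta'^n}(\sigma'_n,n)$ are exponentially small. The purpose of this notation is that we can now freeze the oscillating phases $(\omega,\omega')$ and treat the horizon as a real variable $\nu$. This lets us apply the following theorem.

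\begin{thm}[Ax \cite{ax}]\label{thm:ax}
Let $f_1,\dots,f_N$, with $N\ge1$, be complex-valued analytic functions on an interval. If no nontrivial rational combination of them is constant, then
\begin{align*}
  \trdeg_\C\C(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})\ge N+1\:.
\end{align*}
\end{thm}

\begin{lem}\label{lem:curve}
Suppose that $P_\omega$ and $P'_{\omega'}$ are coprime in $\K[\Gamma]$. Then there is no nonconstant analytic function $\lambda(\nu)$, from an open interval into $(M-\delta,M)$, such that $P_\omega(\lambda(\nu),\nu)\equiv P'_{\omega'}(\lambda(\nu),\nu)\equiv0$.
\end{lem}
\begin{proof}
Suppose there is one. Let $\mathbb L\subset\K$ be generated over $\C(\lambda)$ by the $e^{y_j}$ and the coefficients of the two polynomials. Composition with $\lambda(\nu)$ is injective, so we may regard the $y_j$ and the elements of $\mathbb L$ as functions of $\nu$. Write $y=(y_1,\dots,y_r)$, and take exponentials coordinatewise.

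The point $e^{\nu y}$ is a common zero of two coprime Laurent polynomials over $\mathbb L$. Every prime ideal containing both has height at least two. Hence $r\ge2$ and $\trdeg_{\mathbb L}\mathbb L(e^{\nu y})\le r-2$. As $\trdeg_\C\mathbb L=1$, we get
\begin{align}
  \trdeg_\C\C(e^y,e^{\nu y})\le r-1\:.\label{eq:tr1}
\end{align}

Let $t$ be the dimension of the space of pairs $(u,v)\in\Q^r\times\Q^r$ for which $(\nu u+v)\cdot y$ is constant. In such a pair, $u=0$ forces $v=0$. So in a basis of this space the $t$ vectors $u$ are linearly independent. It follows that $t\le r$, and that the $t$ vectors $\nu u+v$ are linearly independent over $\C(\nu)$. Thus $y$ satisfies $t$ independent affine equations over $\C(\nu)$, and
\begin{align}
  \trdeg_\C\C(\nu,y)\le1+r-t\:.\label{eq:tr2}
\end{align}
By \eqref{eq:tr1} and \eqref{eq:tr2}, the field $\C(\nu,y,e^y,e^{\nu y})$ has transcendence degree at most $2r-t$. On the other hand, $2r-t$ of the $2r$ functions $y_j,\nu y_j$ are linearly independent over $\Q$ modulo constants. Theorem~\ref{thm:ax} then gives transcendence degree at least $2r-t+1$, a contradiction.
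\end{proof}

To make this quantitative, we use the structure $\R_{\mathrm{an}}$. A set or function is \emph{definable} in $\R_{\mathrm{an}}$ if it is described by a first-order formula built from polynomial inequalities and from real analytic functions restricted to compact boxes. We need three standard facts; see~\cite{vdm}, and~\cite{miller} for the first.
\begin{enumerate}[(D1)]
  \item If $\Phi(x,\nu)$ is a definable real function, there is a finite set of exponents such that, for every $x$, either $\Phi(x,\nu)=0$ for all large $\nu$, or $\Phi(x,\nu)\sim c(x)\nu^q$ as $\nu\to\infty$ with $c(x)\ne0$ and $q$ in that set.
  \item A definable family of nonempty sets has a definable selection. A definable function of one variable $\nu$ is analytic for all large $\nu$.
  \item The boundary of a definable subset of a definable manifold has smaller dimension than the manifold, and hence has measure zero.
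\end{enumerate}

\begin{lem}\label{lem:coprime}
There is a constant $C_d$, depending only on $d$, with the following property. If $P_\omega$ and $P'_{\omega'}$ are coprime for every $(\omega,\omega')\in\Omega$, then \eqref{eq:sep} holds. If in addition $\Omega$ is finite, the inequality in \eqref{eq:sep} holds for all large $n$.
\end{lem}
\begin{proof}
For large $\nu$, define
\begin{align*}
  \Phi(\omega,\omega',\nu)=\min_{\lambda\in\mathcal I(\nu),\ \lambda'\in\mathcal I'(\nu)}\Big(\abs{P_\omega(\lambda,\nu)}+\abs{P'_{\omega'}(\lambda',\nu)}+\abs{\lambda-\lambda'}\Big)\:.
\end{align*}
This formula makes sense for all $(\omega,\omega')\in\Torus^m\times\Torus^{m'}$. Set $\Phi=0$ for those $\nu$ where it is undefined.

We claim that $\Phi$ is definable jointly in these arguments and in the coefficients of $G$ and $F$. The norm $M$ is a semialgebraic function of $G$. So is the set $\{\xi_1(\lambda),\dots,\xi_s(\lambda)\}$ as a function of $(G,\lambda)$, for $\lambda$ just below $M$: it is the limit as $\varepsilon\downarrow0$ of the set of roots of $R(z)=(\lambda+\ii\varepsilon)^2$ in $\D$. By cylindrical cell decomposition, the coefficient space splits into finitely many semialgebraic pieces on which $s$ and $m$ are constant and on which $\delta$ and the individual branches $\xi_j$ can be chosen semialgebraic. Then $\zeta_j$, $w_j$ and $\eta_{jl}$ are semialgebraic as well, and we may arrange that $\abs{\xi_j/\zeta_j-1}\le1/2$ for $j\le m$. The only other functions in $\Phi$ are the logarithm on $\abs{z-1}\le1/2$ and the exponential on $\abs{z}\le D$. Both are definable, and $D$ depends only on $d$. This proves the claim.

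By (D1), there is a constant $C$, depending only on $d$, such that for each choice of $G,F,\omega,\omega'$, either $\Phi=0$ for all large $\nu$ or $\Phi\ge\nu^{-C}$ for all large $\nu$. In the first case, (D2) gives an analytic function $\lambda(\nu)\in\mathcal I(\nu)$ on a half-line along which both polynomials vanish. It is nonconstant, because it tends to $M$ and stays below $M$. For $(\omega,\omega')\in\Omega$, Lemma~\ref{lem:curve} rules this out. Therefore $\Omega$ is the increasing union of the definable sets
\begin{align*}
  \Omega_N=\{(\omega,\omega')\in\Omega:\ \Phi(\omega,\omega',\nu)\ge\nu^{-C}\text{ for all }\nu\ge N\}\:.
\end{align*}

The group $\Omega$ is a compact manifold cut out by monomial equations. By Weyl's theorem, the points $(\boldsymbol\zeta^n,\boldsymbol\zeta'^n)$ are equidistributed in it. By (D3), the density of those $n$ for which the point lies in $\Omega_N$ equals the Haar measure of $\Omega_N$, which tends to one as $N\to\infty$. Hence
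\begin{align*}
  \Phi(\boldsymbol\zeta^n,\boldsymbol\zeta'^n,n)\ge n^{-C}
\end{align*}
for almost all $n$. If $\Omega$ is finite, then some $\Omega_N$ equals $\Omega$, and this holds for all large $n$. Finally, by \eqref{eq:window} and Lemma~\ref{lem:secular}, the left side is at most $\abs{\sigma_n-\sigma_n'}$ plus an exponentially small term. So any $C_d\ge C+1$ works.
\end{proof}

\paragraph{Recovering the magnitude.}
We now prove Theorem~\ref{thm:main}. Take $C_d$ from Lemma~\ref{lem:coprime}, increased if necessary so that $C_d\ge4d+1$, and suppose that \eqref{eq:sep} fails.

Since the gains converge to the $\Hinf$-norms, $\norm{F}_\infty=M$. If $F$ were all-pass, then using its denominator as the input would give $\sigma_n(F)=M$ for $n>d$, and Lemma~\ref{lem:sandwich} would imply \eqref{eq:sep}. So $F$ is not all-pass. By Lemma~\ref{lem:coprime}, for some $(\omega,\omega')\in\Omega$ the polynomials $P_\omega$ and $P'_{\omega'}$ have a nonzero common factor $E$ that is not a monomial.

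The Newton polytope of $E$ is the convex hull of its exponents in $\Gamma\otimes\R$. It is not a point, so it has an edge, with some direction $v\in\Gamma\setminus\{0\}$. The linear functionals that are maximized exactly on this edge form a nonempty open subset of $v^\perp$. Avoiding countably many hyperplanes in $v^\perp$, choose such a functional $\psi$ that vanishes on no element of $\Gamma$ outside $\Q v$. For a nonzero $P\in\K[\Gamma]$, let $\init P$ be the sum of the terms whose exponents maximize $\psi$. This operation is multiplicative. Hence $\init E$, which is not a monomial, divides both $\init P_\omega$ and $\init P'_{\omega'}$.

If $\psi(\ell_j)\ne0$ for all $j\le m$, then $A_+=\{l:\psi(\ell_l)>0\}$ is the unique set $A$ that maximizes $\sum_{l\in A}\psi(\ell_l)$. Its coefficient in $\Theta$ is nonzero, so $\init P_\omega$ is a monomial, which is impossible. The same applies to $F$. So some $\ell_j$ and some $\ell'_l$ lie in $\Q v$, and $p\ell_j=q\ell'_l$ for nonzero integers $p$ and $q$.

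The function $x=e^{\ell_j/q}$ is nonconstant and satisfies $R_G(\zeta_jx^q)=\lambda^2=R_F(\zeta'_lx^p)$. Since $R_G$ and $R_F$ are invariant under $z\mapsto1/z$, we obtain an identity of rational functions
\begin{align}
  R_G(\zeta x^q)\equiv R_F(\zeta'x^p)\:,\qquad\zeta,\zeta'\in\Torus,\quad p,q\ge1\:.\label{eq:dilation}
\end{align}

We claim that $p=q$. Sorting indices by their residues modulo $q$ shows that the section of size $pqN$ with symbol $R_G(\zeta x^q)$ is unitarily equivalent to $q$ copies of $T_{pN}(R_G)$. So \eqref{eq:dilation} gives $\Lambda_{pN}(G)=\Lambda_{qN}(F)$ for all $N$. If $p<q$, then Lemma~\ref{lem:sandwich} with $p/q<\alpha<1$ gives, for all large $n$,
\begin{align*}
  \sigma_n(F)^2\le\Lambda_{q\lceil n/q\rceil}(F)=\Lambda_{p\lceil n/q\rceil}(G)\le\sigma_n(G)^2-cn^{-4d}\:.
\end{align*}
This implies \eqref{eq:sep}, contrary to our assumption. The case $p>q$ is symmetric.

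Therefore $R_F(z)=R_G(\beta z)$ for some $\beta\in\Torus$. Replacing $z$ by $1/z$ gives $R_F(z)=R_G(z/\beta)$, and so
\begin{align}
  R_G(\beta^2z)\equiv R_G(z)\:.\label{eq:beta}
\end{align}
As $R_G$ is nonconstant, $\beta$ is a root of unity. This proves (a).

\paragraph{Recovering the phase.}
Suppose that $G$ is aperiodic. Then $\beta=\pm1$ by \eqref{eq:beta}. After replacing $F(z)$ by $F(\beta z)$, which has the same gain curve, we have $R_F=R_G=R$. The two systems now share $\xi_j$, $\ell_j$ and $\eta_{jl}$, and $\omega'=\omega$ on $\Omega$. Apply Lemma~\ref{lem:coprime} to this pair, and choose $\omega$, $E$, $v$ and $\psi$ as before.

At least one $\ell_j$ lies in $\Q v$, and we claim that only one does. If $p\ell_j=q\ell_l$ with $j\ne l$ and $p,q\ne0$, then $R(\zeta_jx^q)\equiv R(\zeta_lx^p)$ as above. Comparing degrees gives $\abs{p}=\abs{q}$. Hence $\xi_l=\kappa\xi_j^{\pm1}$ for a constant $\kappa\in\Torus$, and so $R(\kappa z)\equiv R(z)$. Aperiodicity forces $\kappa=1$, but the $2s$ roots are distinct. This proves the claim.

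With this $j$, exactly two sets maximize $\sum_{l\in A}\psi(\ell_l)$, namely $A_+$ and $A_+\cup\{j\}$. Put $\eta=\prod_{l\in A_+}\eta_{jl}$. Up to monomial factors,
\begin{align*}
  \init P_\omega=1-(\eta\omega_jw_j)^2X^{2\ell_j}\:,\qquad\init P'_\omega=1-(\eta\omega_jw'_j)^2X^{2\ell_j}\:.
\end{align*}
The non-unit $\init E$ divides the difference of these two binomials. That difference is either zero or a monomial, so it is zero and $w'_j=\pm w_j$. By \eqref{eq:weights}, $F(1/\xi_j)=\pm G(1/\xi_j)$. Since $\xi_j$ is nonconstant, $F=\pm G$. This proves (b).

If all peaks are roots of unity, then $\Omega$ is finite in both applications of Lemma~\ref{lem:coprime}. Every separation estimate used above then holds for all large $n$, which proves the last sentence of the theorem. \qed

\subsection{Optimality of Theorem~\ref{thm:main}}\label{sec:optimality}

We first show that aperiodicity is exactly the condition on the magnitude response that part (b) requires.

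\begin{prop}\label{prop:periodic}
Let $R$ be the squared magnitude of a stable real rational system, and suppose that $R$ is a nonconstant function of $z^k$ for some $k\ge2$. Let $G$ be its real minimum phase spectral factor, and put
\begin{align*}
  F(z)=\frac{t+z}{1+tz}\,G(z)\:,\qquad-1<t<1\:.
\end{align*}
Then $F$ is not of the form $\pm G(\beta z)$ with $\beta\in\Torus$, but $\sigma_n(F)=\sigma_n(G)$ whenever $n\not\equiv1\pmod k$.
\end{prop}
\begin{proof}
The first claim holds because $F$ has a zero in $\D$ and $G$ has none. By uniqueness of the spectral factor, $G(z)=G_0(z^k)$. So $T_n(G)$ is a direct sum of sections of $G_0$, one for each residue class of indices modulo $k$. If $n\not\equiv1\pmod k$, at least two of them have the maximal size $\lceil n/k\rceil$. Hence $T_n(G)$ attains its norm on a two-dimensional subspace.

Now $T_n(F)=T_n(B)T_n(G)$, where $B=(t+z)/(1+tz)$. The contraction $T_n(B)$ is isometric on the hyperplane $\{(1+tz)u:\deg u<n-1\}$. Some nonzero vector of the two-dimensional subspace is mapped into this hyperplane by $T_n(G)$, so the two norms are equal.
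\end{proof}

Next, we show that the exponent cannot be independent of the order.

\begin{prop}\label{prop:exponent}
For each $d\ge2$ there are aperiodic $G_1,G_2\in\Rat_d$ with $G_2(z)\ne\pm G_1(\pm z)$ and $\sigma_n(G_1)-\sigma_n(G_2)=O(n^{-(2d-1)})$. Consequently, $C_d\ge2d-1$.
\end{prop}
\begin{proof}
Put $k=2d-3$ and $x=(1-z)/(1+z)$. Since $k$ is odd, the function $(1+x^k)/(1-x^k)$ has modulus one on $\Torus$. Its numbers of zeros and poles in $\D$, that is, in $\operatorname{Re}x>0$, are $d-1$ and $d-2$ in some order. So it equals $B_1/B_2$ for real Blaschke products of these degrees, with $B_1(1)=B_2(1)=1$. Let $G_j=(1+z)B_j$. These systems are aperiodic and have different numbers of zeros in $\D$. Write $B_j(e^{\ii\theta})=e^{\ii\varphi_j(\theta)}$ with $\varphi_j(0)=0$. Then $\varphi_1(\theta)-\varphi_2(\theta)=O(\theta^k)$.

Both systems have $R=2+z+1/z$, so $s=m=1$ and $p_1=0$. For $\lambda=2\cos(\theta/2)$ with small $\theta>0$, we have $\xi_1=e^{-\ii\theta}$, and the weight \eqref{eq:weights} of $G_j$ is $e^{\ii\varphi_j(\theta)-\ii\theta/2}$. Write $\sigma_n(G_j)=2\cos(\theta_{j,n}/2)$. Since $\Lambda_n=4\cos^2(\pi/(2n+2))$, Lemma~\ref{lem:sandwich} gives $n\theta_{j,n}\to\pi$. As $\Psi(Y)=1-Y^2$, Lemma~\ref{lem:secular} then shows that
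\begin{align*}
  (2n+1)\theta_{j,n}-2\varphi_j(\theta_{j,n})-2\pi
\end{align*}
is exponentially small. Subtracting the two relations gives $(2n+O(1))(\theta_{1,n}-\theta_{2,n})=O(n^{-k})$. Both angles are $O(1/n)$, so the gains differ by $O(n^{-k-2})=O(n^{-(2d-1)})$.
\end{proof}

\section{Comparison to Systems of Infinite Order}

The power method does not require the plant to have finite order, but identifiability does. To see this, we use the Carath\'eodory--Fej\'er theorem~\cite{cf,schur}. Among the bounded analytic functions on $\D$ with prescribed coefficients $g_0,\dots,g_{n-1}$, exactly one has least norm. That norm is $\norm{T_n(G)}$, and the minimizer is a constant multiple of a Blaschke product of degree less than $n$. By uniqueness, it has real coefficients when the data are real.

\begin{prop}\label{prop:continuum}
Let $0<s_1<s_2<\cdots$ be a bounded sequence.
\begin{enumerate}[(i)]
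  \item There is a continuum of systems $G\in\Hinf$ with real coefficients and $\norm{T_n(G)}=s_n$ for all $n$.
  \item There are $2^{d+1}$ all-pass systems in $\Rat_d$ with gain curve $s_1,\dots,s_d,s_{d+1},s_{d+1},\dots$.
\end{enumerate}
\end{prop}
\begin{proof}
Start with $g_0=\pm s_1$. Suppose that $g_0,\dots,g_{n-1}$ produce the gains $s_1,\dots,s_n$. The norm of the next section is a convex function of $g_n\in\R$ that tends to infinity in both directions. By the Carath\'eodory--Fej\'er theorem, its minimum is $s_n$. So exactly two values of $g_n$ give the norm $s_{n+1}$. Every infinite sequence of choices defines a Toeplitz operator of norm $\sup_ns_n$, which proves (i). For (ii), stop after $d+1$ choices and take the extension of least norm.
\end{proof}

Part (ii) shows that all-pass systems of order $d\ge2$ need not be determined up to the four sign changes. Part (i) applies to the two-tap filter $G(z)=a+az$, with $a>0$, which Tu et al.~\cite{tbr} use to contrast gain estimation with identification. The tridiagonal matrix $T_n(G)^\T T_n(G)$ has explicit eigenvalues, and the gain curve is
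\begin{align*}
  \sigma_n(G)=2a\cos\frac{\pi}{2n+1}\:.
\end{align*}
By Proposition~\ref{prop:continuum}, a continuum of real systems in $\Hinf$ reproduce this curve at every horizon. By Corollary~\ref{cor:exact}, the only rational ones, of any order, are $\pm a\pm az$.

\section{Conclusion}

We showed that, for stable real rational systems that are not all-pass, the norms of the Toeplitz sections determine the magnitude response up to rotation. For aperiodic systems they determine the transfer function up to $\pm G(\pm z)$. This is a statement about identifiability, and it does not supply a reconstruction algorithm or a sample complexity bound. A first step in that direction would be an explicit value of $C_d$ to compare with the lower bound $2d-1$.

One case of the exact problem remains open. The pairs in Proposition~\ref{prop:periodic} agree outside a single residue class, but they differ at $n=1$. We do not know whether two real rational systems that are not all-pass can agree at \emph{every} horizon without being related by $F(z)=\alpha G(\beta z)$ with $\alpha,\beta\in\Torus$. By Corollary~\ref{cor:exact}, both systems would need a rotationally symmetric magnitude response and a zero in $\D$.

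\clearpage
\appendix
\section{Proof of Lemma~\ref{lem:secular}}

The matrix $J_nT_n(G)=(g_{n-1-j-k})_{j,k=0}^{n-1}$ is real and symmetric, with norm $\sigma_n$. Let
\begin{align*}
  \chi_n(\lambda)=\det(\lambda I-J_nT_n(G))\:,\qquad\chi_0=1\:.
\end{align*}
We first compute $\chi_n$ for real $\lambda\in(M,M+\delta)$ and then continue the result through $U$.

For such $\lambda$, the function $1-R/\lambda^2$ is positive on $\Torus$. It factors as $a\widetilde a$, where
\begin{align*}
  a(z)=a(0)\prod_{j=1}^s\frac{1-\xi_jz}{1-p_jz}
\end{align*}
has real coefficients and no zeros or poles in $\overline\D$. Put $\mu=\lambda^2a(0)^2$. Evaluating the factorization at $z=1$ shows that $\mu$ is a nonzero element of $\K$. Define
\begin{align}
  \phi=\frac{G\,\widetilde a}{\lambda\,a}=\frac{G(z)}{\lambda}\prod_{j=1}^s\frac{(z-\xi_j)(1-p_jz)}{(1-\xi_jz)(z-p_j)}\:,\label{eq:phi}
\end{align}
and let $\phi_k$ be its Fourier coefficients. The Hankel operator $H_n=(\phi_{n+1+j+k})_{j,k\ge0}$ has finite rank, so $\tau_n=\det(I+H_n)$ is defined.

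\begin{prop}\label{prop:det}
For $\lambda\in(M,M+\delta)$ and $n\ge0$, we have $\tau_n>0$ and
\begin{align*}
  \frac{\chi_{n+2}}{\chi_n}=\mu\,\frac{\tau_{n+2}}{\tau_n}\:.
\end{align*}
\end{prop}
\begin{proof}
On $L^2(\Torus)\cong\ell^2(\Z)$, consider the operators
\begin{align*}
  Vu=\lambda^{-1}z^{n+1}\widetilde G\,\widetilde u\:,\qquad Zu=z^{n+1}\widetilde\phi\,\widetilde u\:,\qquad Lu=u/a\:.
\end{align*}
The first two have the real symmetric matrices $(\lambda^{-1}g_{n+1-j-k})$ and $(\phi_{n+1-j-k})$. The third is lower triangular, and $L^\T u=u/\widetilde a$. Since $\norm{V}=M/\lambda<1$, the operator $S=I-V$ is positive and invertible. Now $I-V^2$ is multiplication by $a\widetilde a$, and \eqref{eq:phi} gives $LZL^\T=(a\widetilde a)^{-1}V$. Hence
\begin{align}
  S^{-1}=(a\widetilde a)^{-1}(I+V)=L(I+Z)L^\T\:.\label{eq:inverse}
\end{align}
In particular, $I+Z$ is positive and invertible.

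Use subscripts to denote compression to a range of indices, and let $x$ be the $(0,0)$ entry of $\big((S^{-1})_{\le0}\big)^{-1}$. We compute $x$ in two ways.

First, by block inversion, $\big((S^{-1})_{\le0}\big)^{-1}$ is the Schur complement of $S_{\ge1}$ in $S$. So $x$ is the Schur complement of $S_{\ge1}$ in $S_{\ge0}$. These two operators are the direct sums of an identity with $I-\lambda^{-1}J_nT_n(G)$ and with $I-\lambda^{-1}J_{n+2}T_{n+2}(G)$, respectively. Therefore
\begin{align*}
  x=\frac{\det S_{\ge0}}{\det S_{\ge1}}=\frac{\chi_{n+2}}{\lambda^2\chi_n}\:.
\end{align*}

Second, since $L$ is lower triangular, \eqref{eq:inverse} gives $(S^{-1})_{\le0}=L_{\le0}(I+Z)_{\le0}L_{\le0}^\T$. The inverse of $L_{\le0}$ is the compression of multiplication by $a$, and it sends the basis vector $e_0$ to $a(0)e_0$. After reflecting the indices, $(I+Z)_{\le0}$ becomes $I+H_n$, so $\tau_n>0$. Deleting the first row and column of $H_n$ leaves $H_{n+2}$. By Cramer's rule,
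\begin{align*}
  x=a(0)^2\big[(I+H_n)^{-1}\big]_{00}=a(0)^2\,\frac{\tau_{n+2}}{\tau_n}\:.
\end{align*}
Comparing the two expressions proves the claim.
\end{proof}

Let $\epsilon\in\{0,1\}$ be the parity of $n$. Iterating Proposition~\ref{prop:det} gives
\begin{align}
  \tau_\epsilon\,\chi_n=\mu^{\lfloor n/2\rfloor}\chi_\epsilon\,\tau_n\:.\label{eq:chi}
\end{align}

We next write $\tau_n$ as a determinant of fixed size. Take a minimal realization $G(z)=g_0+zc_G^\T(I-zW_0)^{-1}b_0$, so that $W_0$ has spectral radius less than one. As $c_0$ varies, $zc_0^\T(I-zW_0)^{-1}b_0$ ranges over all rational functions that vanish at $0$ and whose poles, counted with multiplicity and including $\infty$, are among those of $G$. Indeed, that space has dimension $\deg G$, and the map from $c_0$ is injective by controllability.

By \eqref{eq:phi}, the poles of $\phi$ outside $\D$ are simple poles at the points $1/\xi_j$, together with some of the poles of $G$. By \eqref{eq:weights}, $(1-\xi_jz)\phi(z)/z$ tends to $r_j=(1-\xi_j^2)w_j$ as $z\to1/\xi_j$. Partial fractions therefore give
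\begin{align*}
  \sum_{k\ge1}\phi_kz^k=\sum_{j=1}^s\frac{r_jz}{1-\xi_jz}+zc_0^\T(I-zW_0)^{-1}b_0\:,
\end{align*}
where the entries of $c_0$ are rational in $\lambda,\xi_1,\dots,\xi_s$ and so lie in $\K$. Put
\begin{align*}
  W=\diag(\xi_1,\dots,\xi_s)\oplus W_0\:,\qquad b^\T=(1,\dots,1,b_0^\T)\:,\qquad c^\T=(r_1,\dots,r_s,c_0^\T)\:.
\end{align*}
Then $H_n=(c^\T W^jW^nW^kb)_{j,k\ge0}$. The identity $\det(I+AB)=\det(I+BA)$ yields
\begin{align}
  \tau_n=\det(I+W^n\Pi)\:,\qquad\Pi=\sum_{k\ge0}W^kbc^\T W^k\:.\label{eq:tau}
\end{align}
The matrix $\Pi$ is the unique solution of the linear equation $\Pi-W\Pi W=bc^\T$, so its entries lie in $\K$. For $j,l\le s$, we have $\Pi_{jl}=r_l/(1-\xi_j\xi_l)$.

None of $\mu$, $W$ and $\Pi$ depends on $n$. Hence, with $\tau_n$ given by \eqref{eq:tau}, the identity \eqref{eq:chi} continues analytically to one half-disc $U$ for all $n$. For small $\delta$, the functions $\mu$, $\chi_0$ and $\chi_1$ have no zeros in $U$. Thus every zero of $\chi_n$ in $(M-\delta,M)$ is a zero of $\tau_n$.

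Finally, set $\lambda=\sigma_n$, which lies in $(M-\delta,M)$ for large $n$. By Lemma~\ref{lem:sandwich}, $M-\sigma_n\ge n^{-2d-1}$, so each fixed element of $\K$ grows at most polynomially along this sequence. We have $\abs{\xi_j}\le1$ for $j\le m$, while $\abs{\xi_j}$ stays below a constant less than one for $j>m$. Therefore $W^n$ differs from $\diag(\xi_1^n,\dots,\xi_m^n)\oplus0$ by an exponentially small matrix. Up to an exponentially small error, \eqref{eq:tau} becomes
\begin{align*}
  \det\Big[I+\Big(\frac{\xi_j^nr_l}{1-\xi_j\xi_l}\Big)_{j,l\le m}\Big]
  &=\sum_{A\subseteq\{1,\dots,m\}}\det\Big(\frac1{1-\xi_j\xi_l}\Big)_{j,l\in A}\ \prod_{j\in A}r_j\xi_j^n\\
  &=\Theta(w_1\xi_1^n,\dots,w_m\xi_m^n)\:.
\end{align*}
The first equality is the expansion in principal minors. The second uses Cauchy's formula, by which the minor indexed by $A$ equals $\prod_{j\in A}(1-\xi_j^2)^{-1}\prod_{j<l,\ j,l\in A}\eta_{jl}$.

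For each $n$, the number $\sigma_n$ is an eigenvalue of $J_nT_n(G)$ or of $J_nT_n(-G)$. Replacing $G$ by $-G$ leaves every $\xi_j$ unchanged and negates every $w_j$. So, with $Y_j=w_j\xi_j^n$, the smaller of $\abs{\Theta(Y)}$ and $\abs{\Theta(-Y)}$ is exponentially small. The larger grows at most polynomially, and hence $\Psi(Y)=\Theta(Y)\Theta(-Y)$ is exponentially small. \qed

\end{document}
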